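\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The Method of Ellipcenters with Many Companion Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The plane-search Method of Ellipcenters uses the gradients at two
points of one level set, the iterate and its companion. We ask what is gained
by taking the companion of the companion, and so on, and minimizing over the
span of the first $s$ gradients. On quadratics this is the conjugate gradient
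method restarted every $s$ steps, and the guaranteed decrease grows like
$s^2$. For smooth, strongly convex functions with condition number $\kappa$
we determine the worst-case decrease up to absolute constants, uniformly in
$s$ and $\kappa$. A polylogarithmic number of companion points gains only a
constant factor over steepest descent, and $\kappa^a$ points with $0<a<1/2$
gain a factor of exact order $\log\kappa$. The accelerated rate
$1-\Theta(\kappa^{-1/2})$ requires $s$ of order $\kappa^{3/4}$, and no $s$
does better. The worst case is attained at every iteration, on functions
whose companion steps follow the post-order traversal of a forest. We also
find the limit of the worst-case factor as $s\to\infty$ in closed form. It is
the exact factor of a plane-search step with parallel gradients.
\end{abstract}

\section{Introduction}\label{sec:intro}

Behling, Corr\^ea, Ferreira Zanatta, and Guigues~\cite{ME2025} proposed the
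Method of Ellipcenters (ME) for strongly convex quadratics. Its basic object
is the \emph{companion} of a non-stationary point $x$, the second point at
which the ray from $x$ along $-\nabla f(x)$ meets the level set of $x$. The
method was extended to general objectives through centers of ellipses
in~\cite{BCFG2026}, and combined with relaxation and momentum for quadratics
in~\cite{BGO2026}.

Bello-Cruz~\cite{BC2026} studies the form in which $f$ is minimized over the
plane of the two gradients. For $L$-smooth, $\mu$-strongly convex $f$ and
$\kappa=L/\mu$, he proves the contraction factor
$\rho^2-\sin^2\theta/(4\kappa^2)$. Here $\theta$ is the angle between the
gradients and $\rho^2=(\kappa-1)^2/(\kappa+1)^2$ is the tight factor of exact
line search~\cite{deKlerk2017}. He also estimates the worst-case factor
numerically.

The companion has a companion of its own, so there is no need to stop at two
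gradients. Let $y_1=x$, let $y_{j+1}$ be the companion of $y_j$, and set
\begin{align}\label{eq:step}
x^+:=\operatorname*{arg\,min}_{u\in\Pi}f(u),\qquad
\Pi:=x+\operatorname{span}\{\nabla f(y_1),\dots,\nabla f(y_s)\}.
\end{align}
We call this method ME($s$); the method of~\cite{BC2026} is ME($2$). On a
quadratic, \eqref{eq:step} performs $s$ conjugate gradient steps. How much
are the additional companion points worth for a general $f$?

The answer is expressed, for $s\geq2$ and $\kappa>1$, by
\begin{align}\label{eq:M}
M(s,\kappa):=1+\min_{\lambda>0}\Bigl\{\frac{s^{2+2\lambda}}{\kappa}
+\frac{\log s}{\log(1+\lambda^2)}\Bigr\},\qquad
\Gamma(s,\kappa):=\min\Bigl\{\frac{M(s,\kappa)}{\kappa},
\frac1{\sqrt\kappa}\Bigr\},
\end{align}
and by the positive root $\nu$ of
\begin{align}\label{eq:nu}
\nu^2+\bigl(1-\kappa^{-1/2}\bigr)\nu=\sqrt\kappa ,
\end{align}
which satisfies $1<\nu^2<\sqrt\kappa$ and $\nu^2\sim\sqrt\kappa$ as
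$\kappa\to\infty$. We prove three results.
\begin{enumerate}
\item Every step of ME($s$) contracts the optimality gap by the factor
$1-c\,\Gamma(s,\kappa)$, with $c>0$ absolute (Theorem~\ref{thm:upper}).
\item There is an absolute $C$ such that, whenever $C\,\Gamma(s,\kappa)<1$,
some function of at most $2s$ variables has contraction ratio at least
$1-C\,\Gamma(s,\kappa)$ at \emph{every} iteration from a suitable starting
point (Theorem~\ref{thm:lower}). Table~\ref{tab:regimes} lists the resulting
regimes.
\item As $s\to\infty$, the worst-case factor of one step converges to
$1-\nu^{-2}$. This number is also the exact worst-case factor of an ME step
with parallel gradients (Theorem~\ref{thm:limit}), for which the bound
of~\cite{BC2026} is $\rho^2$. It reproduces the values computed there for
$\kappa=2,5,10$.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Number of gradients & General $f$: $\Gamma(s,\kappa)$ & Quadratic $f$\\
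\midrule
$2\leq s\leq(\log\kappa)^p$ & $1/\kappa$ & $s^2/\kappa$\\
$s=\lfloor\kappa^a\rfloor$, $0<a<1/2$ & $(\log\kappa)/\kappa$ & $s^2/\kappa$\\
$s=\lceil\sqrt\kappa\,\rceil$
 & $(\log\kappa)^3/\bigl(\kappa(\log\log\kappa)^2\bigr)$ & $1$\\
$\sqrt\kappa\,(\log\kappa)^{3/2}\leq s\leq\kappa^{3/4}$ & $s^2/\kappa^2$ & $1$\\
$s\geq\kappa^{3/4}$ & $1/\sqrt\kappa$ & $1$\\
\bottomrule
\end{tabular}
\caption{Order of the fraction of the gap that one step of ME($s$) is
guaranteed to remove, as $\kappa\to\infty$ with $p$ and $a$ fixed.}
\label{tab:regimes}
\end{table}

\paragraph{Relation to earlier work.}
The closest results for larger subspaces are those of Kuruzov, Dorofeev, and
Gasnikov~\cite{KDG2026}. They show that a search over a window of past
gradients and steps is accelerated exactly when the window has length at
least of order $\sqrt\kappa$. Their gradients are taken at the iterates, so
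their bounds do not cover~\eqref{eq:step}. As in~\cite{KDG2026}, we obtain
hard functions by applying the interpolation theorem of~\cite{Taylor2017} to
a self-similar trajectory. In billiard theory, the map that follows the
inward normal to the opposite boundary is called the slap
map~\cite{DelMagno2014}; we use no result from that theory. The main new
ingredients are a counting lemma for the companion steps and a family of
orbits that shows its sharpness.

Sections~\ref{sec:prelim} and~\ref{sec:method} fix the tools and the method.
The rate is proved in Section~\ref{sec:global} and the hard functions are
built in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} states what
remains open.

\section{Preliminaries}\label{sec:prelim}

For $0<\mu<L$, let $\F(\R^n)$ be the class of $\mu$-strongly convex functions
on $\R^n$ with $L$-Lipschitz gradient. We write $x^*$ for the minimizer of
$f\in\F(\R^n)$ and $f^*=f(x^*)$. Logarithms are natural unless a base is
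shown. For all $x,y$ we have \cite[Section~2.1]{Nesterov2004}
\begin{align}\label{eq:sandwich}
\frac\mu2\nm{y-x}^2\leq f(y)-f(x)-\ip{\nabla f(x)}{y-x}
\leq\frac L2\nm{y-x}^2 .
\end{align}

\begin{proposition}[Interpolation]\label{prop:interp}
Let $(x_i,g_i,f_i)$ be a finite or countable family in
$\R^n\times\R^n\times\R$. There is $f\in\F(\R^n)$ with $f(x_i)=f_i$ and
$\nabla f(x_i)=g_i$ for all $i$ if and only if, for all ordered pairs $(i,j)$,
\begin{align}\label{eq:interp}
f_i-f_j-\ip{g_j}{x_i-x_j}\geq Q(x_i-x_j,g_i-g_j),\qquad
Q(x,g):=\frac{\nm g^2-2\mu\ip gx+\mu L\nm x^2}{2(L-\mu)} .
\end{align}
Moreover, if $\kappa\geq4$, then
$Q(x,g)\leq\mathcal E(x,g):=\mu\nm x^2+\nm g^2/L$.
\end{proposition}

\begin{proof}
The finite case is \cite[Theorem~4]{Taylor2017}. In the countable case,
interpolate longer and longer initial parts of the family. The interpolants
share their value and gradient at the first point and have $L$-Lipschitz
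gradients. By the Arzel\`a--Ascoli theorem, a subsequence converges locally
uniformly together with its gradients, and its limit is the required
function. Finally, $2\mu|\ip gx|\leq\kappa^{-1/2}L\,\mathcal E(x,g)$ gives
$Q\leq\mathcal E/(2-2\kappa^{-1/2})$.
\end{proof}

\section{The method}\label{sec:method}

Let $f\in\F(\R^n)$. By \cite[Lemma~3.1]{BC2026}, each non-stationary $y$ has
a unique $t>0$ with $f(y-t\nabla f(y))=f(y)$, and $2/L\leq t\leq2/\mu$. The
\emph{companion orbit} of a non-stationary $x$ is defined by
\begin{align}\label{eq:orbit}
y_1=x,\qquad v_j=\nabla f(y_j),\qquad y_{j+1}=y_j-t_jv_j,\qquad
f(y_{j+1})=f(x),\qquad t_j>0 .
\end{align}

\noindent\rule{\textwidth}{1pt}

\noindent\textbf{Algorithm ME($s$).} \textbf{Input:} $x^1\in\R^n$ and an
integer $s\geq2$. For $k=1,2,\dots$:

\noindent\textbf{Step 1.} If $\nabla f(x^k)=0$, return $x^k$.

\noindent\textbf{Step 2.} Compute $v_1,\dots,v_s$ from~\eqref{eq:orbit} with
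$x=x^k$.

\noindent\textbf{Step 3.} Let $x^{k+1}$ minimize $f$ over
$x^k+\operatorname{span}\{v_1,\dots,v_s\}$.

\noindent\rule{\textwidth}{1pt}
\smallskip

Multiplying $f$ by a positive constant changes neither the orbits nor the
iterates. We may therefore normalize $L$ freely as long as $\kappa$ is kept.

\begin{remark}[Quadratic objectives]
If $f$ has constant Hessian $A$, then $v_{j+1}=(I-t_jA)v_j$, so
$v_1,\dots,v_s$ span the Krylov space of order $s$. Thus ME($s$) is the
optimum $s$-gradient method~\cite{Forsythe1968}. Its factor is at most
$T_s(1/\rho)^{-2}$, with $T_s$ the Chebyshev polynomial, and
$1-T_s(1/\rho)^{-2}$ is of order $\min\{s^2/\kappa,1\}$.
\end{remark}

\section{Global convergence}\label{sec:global}

We consider one step from a non-stationary $x$ and write
\[
V:=\operatorname{span}\{v_1,\dots,v_s\},\qquad
\Delta:=f(x)-f^*,\qquad d:=f(x)-f(x^+).
\]
The points $y_1,\dots,y_{s+1}$ and $y_j-v_j/L$, $j\leq s$, lie in $\Pi=x+V$,
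and $\nabla f(x^+)\perp V$. Hence \eqref{eq:sandwich} gives
\begin{align}\label{eq:sizes}
\nm{v_j}^2\leq2Ld\quad(j\leq s),\qquad
\nm{y_j-x^+}^2\leq2d/\mu\quad(j\leq s+1).
\end{align}

\subsection{Geometry of the companion orbit}

The step makes good progress when the convex hull of the gradients comes close
to the origin.

\begin{proposition}[Averaged gradients]\label{prop:avg}
Every $\bar v\in\operatorname{conv}\{v_1,\dots,v_s\}$ satisfies
\begin{align}\label{eq:avg}
\Delta\leq\nu^2d+\frac{\nm{\bar v}^2}{2\mu}.
\end{align}
\end{proposition}

\begin{proof}
Put $\chi=\sqrt\kappa$ and normalize $x^+=0$, $L=\chi$, $\mu=1/\chi$. Let
$g=\nabla f(0)$, $\bar d=2(L-\mu)d$, and $\bar\Delta=2(L-\mu)\Delta$. We have
$y_j,v_j\in V$ and $g\perp V$, so \eqref{eq:interp} at the pairs $(y_j,x^+)$,
$(x^*,y_j)$, $(x^*,x^+)$ reads
\begin{align}
\bar d&\geq\nm{v_j}^2-\tfrac2\chi\ip{v_j}{y_j}+\nm{y_j}^2+\nm g^2,
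\label{eq:a}\\
-\bar\Delta&\geq\nm{v_j}^2+2\chi\ip{v_j}{x^*-y_j}+\nm{x^*-y_j}^2,
\label{eq:b}\\
\bar d-\bar\Delta&\geq\nm g^2+2\chi\ip g{x^*}+\nm{x^*}^2.\label{eq:c}
\end{align}
Adding $\chi$ times \eqref{eq:a} to \eqref{eq:b} gives
\[
\chi\bar d-\bar\Delta\geq(\chi+1)\nm{v_j-y_j}^2
+2\ip{\chi v_j-y_j}{x^*}+\nm{x^*}^2+\chi\nm g^2 .
\]
Average over $j$ with the weights of $\bar v$, and let $w\in V$ be the average
of $v_j-y_j$. Let $z$ be the component of $x^*$ orthogonal to $V$. By Jensen's
inequality and minimization over the component of $x^*$ in $V$,
\[
\chi\bar d-\bar\Delta\geq(\chi+1)\nm w^2-\nm{w+(\chi-1)\bar v}^2
+\nm z^2+\chi\nm g^2 .
\]
By Young's inequality, the first two terms add up to at least
$-(1+1/\chi)(\chi-1)^2\nm{\bar v}^2\geq-(L-\mu)\nm{\bar v}^2/\mu$.
Combine the result and \eqref{eq:c} with the positive weights $1-\nu/\chi$ and
$\nu/\chi$. Since $\chi-\nu+\nu/\chi=\nu^2$ by \eqref{eq:nu},
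\[
\nu^2\bar d-\bar\Delta\geq\nm{\nu g+z}^2-(L-\mu)\nm{\bar v}^2/\mu .
\]
Division by $2(L-\mu)$ yields \eqref{eq:avg}.
\end{proof}

Define
\begin{align}\label{eq:m}
m:=\frac{2Ld}{\operatorname{dist}(0,\operatorname{conv}\{v_1,\dots,v_s\})^2}
\in[1,\infty],\qquad\text{so that}\qquad
\Delta\leq\Bigl(\nu^2+\frac\kappa m\Bigr)d .
\end{align}
The next lemma bounds $m$ from below in terms of the steps $t_j$ alone. Its
second part is a weighted form of the perceptron
argument~\cite{Novikoff1962}.

\begin{lemma}[Companion steps]\label{lem:steps}
Let $L=2$, so that $t_j\geq1$, and let $H:=t_1+\dots+t_s$. Then
$m\geq H^2/\kappa$, and, if $m$ is finite,
\begin{align}\label{eq:mono}
\Bigl(\sum_{j\leq r}c_jt_j\Bigr)^2\leq m\sum_{j\leq r}c_j^2t_j^2
\qquad\text{whenever }r\leq s\text{ and }0\leq c_1\leq\dots\leq c_r .
\end{align}
\end{lemma}

\begin{proof}
The vector $(y_1-y_{s+1})/H$ is a convex combination of $v_1,\dots,v_s$. By
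\eqref{eq:sizes} its squared norm is at most $8d/(\mu H^2)=2Ld\kappa/H^2$,
which proves the first claim.

Convexity gives $\ip{v_j}{y_i-y_j}\leq f(y_i)-f(y_j)=0$. With $c_0=0$, the
vector
\[
\sum_{i<j}c_it_iv_i=\sum_{i<j}(c_i-c_{i-1})(y_i-y_j)
\]
therefore has a nonpositive inner product with $v_j$. Expanding the square and
using \eqref{eq:sizes}, we get
$\nm{\sum_{j\leq r}c_jt_jv_j}^2\leq2Ld\sum_{j\leq r}c_j^2t_j^2$. Now
\eqref{eq:mono} follows from the definition of $m$.
\end{proof}

\subsection{A counting lemma}

Equal steps would give $m\geq s$ in \eqref{eq:mono}. A small $m$ requires
steps of very different sizes, and this forces $H$ to be large. The following
lemma measures the trade-off.

\begin{lemma}\label{lem:count}
Let $t_1,\dots,t_s\geq1$ have sum $H$ and satisfy \eqref{eq:mono}. Then
\[
s^{1+\lambda}\leq5H\,(1+\lambda^2)^{294\lambda m}
\qquad\text{for all }\lambda>0 .
\]
\end{lemma}

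\begin{proof}
For an interval $W$ of indices, let $\ell(W)=\sum_{j\in W}t_j$ and
$\sigma(W)=(\sum_{j\in W}t_j^2)^{1/2}$. The \emph{pivot} of a nonempty $W$ is
the first $j\in W$ at which the partial sums of the squares reach
$\sigma(W)^2/2$. Let $W^-$ and $W^+$ be the parts of $W$ strictly before and
after the pivot $j$. Then
\begin{align}\label{eq:pivot}
\sigma(W^\pm)\leq\sigma(W)/\sqrt2\leq\ell(W^-)+t_j .
\end{align}
Set $\Lambda(\emptyset)=1$ and $P(\emptyset)=0$, and define recursively
\begin{gather*}
\Lambda(W)=\Lambda(W^-)+\sigma(W)+\Lambda(W^+),\qquad
b(W)=1+\Lambda(W^-)/\sigma(W),\\
P(W)=\max\bigl\{P(W^-),\ b(W)^2+P(W^+)\bigr\}.
\end{gather*}
The lemma follows from the three claims below, applied to $W=\{1,\dots,s\}$.

\smallskip
\emph{Claim 1: $\Lambda(W)\leq1+5\ell(W)-3\sigma(W)$.}
This holds for $W=\emptyset$. The induction step reduces to
$1+4\sigma(W)\leq5t_j+3\sigma(W^-)+3\sigma(W^+)$, with $j$ the pivot. Dividing
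$\sigma(W)^2=t_j^2+\sigma(W^-)^2+\sigma(W^+)^2$ by $\sigma(W)$ and using
\eqref{eq:pivot} gives
$\sigma(W)\leq t_j+(\sigma(W^-)+\sigma(W^+))/\sqrt2$. This suffices, because
$t_j\geq1$ and $4/\sqrt2<3$.

\smallskip
\emph{Claim 2: $P(W)\leq294m$.}
For nonempty $W$, unrolling the recursion gives
$P(W)=\sum_{p=1}^kb(W_p)^2$ with nonempty intervals $W_{p+1}\subseteq W_p^+$.
Let $r$ be the pivot of $W_k$ and put
\[
U_p=\{j\in W_p:j\leq r\},\qquad a_p=\frac{\ell(U_p)}{\sigma(W_p)},\qquad
c_j=\sum_{p:\,j\in U_p}\frac{a_p}{\sigma(W_p)} .
\]
The set $U_p$ contains $W_p^-$ and the pivot of $W_p$. Thus $a_p\geq1/\sqrt2$
by \eqref{eq:pivot}, and $\Lambda(W_p^-)\leq5\ell(U_p)$ by Claim~1. It follows
that $b(W_p)\leq7a_p$. Each $U_p$ is an interval ending at $r$, so
$0\leq c_1\leq\dots\leq c_r$. Moreover $\sum_jc_jt_j=\sum_pa_p^2$ and
\[
\sum_jc_j^2t_j^2
=\sum_{p,q}a_pa_q\frac{\sigma(U_p\cap U_q)^2}{\sigma(W_p)\sigma(W_q)}
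\leq\sum_{p,q}a_pa_q2^{-|p-q|/2}\leq6\sum_pa_p^2 .
\]
By \eqref{eq:mono}, $\sum_pa_p^2\leq6m$, and so $P(W)\leq49\cdot6m$.

\smallskip
\emph{Claim 3:
$(|W|+1)^{1+\lambda}\leq\Lambda(W)(1+\lambda^2)^{\lambda P(W)}$.}
This holds for $W=\emptyset$. Otherwise write $b=b(W)$ and
\[
E=(1+\lambda^2)^{P(W)},\qquad\xi=(1-1/b)^{1/\lambda},\qquad
\eta=(1+\lambda^2)^{-b^2}.
\]
Since $\Lambda(W^-)=(1-1/b)(\Lambda(W^-)+\sigma(W))$, the induction hypothesis
gives
\[
(|W^-|+1)^{1+\lambda}\leq\bigl(\Lambda(W^-)+\sigma(W)\bigr)(\xi E)^\lambda,
\qquad(|W^+|+1)^{1+\lambda}\leq\Lambda(W^+)(\eta E)^\lambda .
\]
As $|W|+1=(|W^-|+1)+(|W^+|+1)$, H\"older's inequality yields
$(|W|+1)^{1+\lambda}\leq\Lambda(W)((\xi+\eta)E)^\lambda$. Put $u=\lambda b$.
The inequality $e^z\geq1+z^2$ for $z\geq0$ gives
$\xi\leq e^{-1/u}\leq u^2/(1+u^2)$. Bernoulli's inequality and $b\geq1$ give
$\eta\leq1/(1+u^2)$. Hence $\xi+\eta\leq1$.
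\end{proof}

\subsection{The global rate}

\begin{theorem}[Global rate]\label{thm:upper}
Let $f\in\F(\R^n)$ and $s\geq2$. At every non-stationary iterate of ME($s$),
\[
f(x^{k+1})-f^*\leq\Bigl(1-\frac{\Gamma(s,\kappa)}{2400}\Bigr)
\bigl(f(x^k)-f^*\bigr).
\]
\end{theorem}

\begin{proof}
Normalize $L=2$. We show that $M(s,\kappa)\leq2378m$, for which we may assume
$m<\infty$. Define $\lambda$ by $s^{1+\lambda}=5H$; it is positive because
$H\geq s$. Lemma~\ref{lem:steps} gives $s^{2+2\lambda}/\kappa\leq25m$.
Lemma~\ref{lem:count}, applied with $2\lambda$, gives
\[
s^\lambda\leq(1+4\lambda^2)^{588\lambda m}\leq(1+\lambda^2)^{2352\lambda m},
\]
that is, $\log s/\log(1+\lambda^2)\leq2352m$. Together with $m\geq1$, these
bounds give $M(s,\kappa)\leq2378m$. By \eqref{eq:m},
\[
\Delta\leq\Bigl(\sqrt\kappa+\frac{2378\,\kappa}{M(s,\kappa)}\Bigr)d
\leq\frac{2400\,d}{\Gamma(s,\kappa)} .\qedhere
\]
\end{proof}

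\begin{remark}[The regimes]\label{rem:regimes}
Let $s\leq\kappa^a$ with $a<1/2$ and put $z=\log\kappa/\log s$. Then
\[
M(s,\kappa)\asymp1+\frac{\log s}{\log z},
\]
with constants depending on $a$. The upper bound comes from $\lambda=z/2-1$.
For the lower bound, the first term in the minimum in \eqref{eq:M} exceeds
$\kappa$ if $\lambda>z$, and the second is at least $\log s/(3\log z)$
otherwise. For $s=\lceil\sqrt\kappa\,\rceil$, take $s^\lambda=\log\kappa$ for
the upper bound, and split at $s^\lambda=(\log\kappa)^2$ for the lower bound.
Finally, $\lambda=1/\log s$ shows that
$s^2/\kappa\leq M(s,\kappa)=O(s^2/\kappa+\log^3s)$ for all $s\geq2$. These
estimates give the middle column of Table~\ref{tab:regimes}.
\end{remark}

\begin{remark}[A better rule for the extra points]\label{rem:better}
Proposition~\ref{prop:avg} and the first bound in \eqref{eq:sizes} hold for
any points $y_j\in\Pi$ on the level set of $x$ whose gradients lie in $V$.
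This allows a rule in the spirit of Gilbert~\cite{Gilbert1966} and
Wolfe~\cite{Wolfe1975}. Let $\bar v_j$ be the shortest vector in
$\operatorname{conv}\{v_1,\dots,v_j\}$, and stop adding points if it is zero.
Otherwise $\ip{v_1}{\bar v_j}>0$, so there is a point $y_{j+1}=x-t\bar v_j$,
$t>0$, on the level set. Convexity gives $\ip{v_{j+1}}{\bar v_j}\leq0$.
Comparing $\bar v_{j+1}$ with $(j\bar v_j+v_{j+1})/(j+1)$, we obtain
$\nm{\bar v_j}^2\leq2Ld/j$ by induction. This method, which is again ME for
$s=2$, has the factor $1-1/(\sqrt\kappa+\kappa/s)$. It reaches the accelerated
rate with $\sqrt\kappa$ points.
\end{remark}

\section{Worst-case functions}\label{sec:lower}

\subsection{Self-similar trajectories}

We first show how one slow orbit can be repeated forever. The method
alternates between two copies of the same space.

\begin{lemma}\label{lem:self}
Let $\kappa\geq4$, $R>0$, and $\omega\in(0,1)$. Let $g_1,\dots,g_s$ span a
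Euclidean space $V$. Let $y_1,\dots,y_s\in V$ satisfy $\ip{g_j}{y_j}=R$, with
$y_j-y_{j+1}$ a positive multiple of $g_j$ for $j<s$. Consider the pairs
$(X,G)$ of the two types
\[
\bigl((y_j,\omega y_1),(g_j,0)\bigr),\qquad
\bigl((\omega y_1,y_j),(0,g_j)\bigr),\qquad1\leq j\leq s,
\]
and suppose that all such pairs $(X,G)$, $(X',G')$ satisfy
\begin{align}\label{eq:self}
4\,\mathcal E(X,G)\leq R,\qquad
2\,\mathcal E(X-X',G-G')\leq\ip G{X-X'} .
\end{align}
Then there is $f\in\F(V\times V)$ with $f^*=0$ on which ME($s$), started at
$(y_1,\omega y_1)$, satisfies $f(x^{k+1})=\omega^2f(x^k)>0$ for all $k$.
\end{lemma}

\begin{proof}
Consider the triples $(\alpha X,\alpha G,\alpha^2R/2)$ with
$\alpha\in\{0,1,\omega,\omega^2,\dots\}$. Let the triple $j$ come from
$\alpha$ and $Z=(X,G)$, and the triple $i$ from $\alpha'$ and $Z'=(X',G')$.
Since $\ip GX=R$, the left side of \eqref{eq:interp} equals
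\[
(\alpha-\alpha')^2R/2+\alpha\alpha'\ip G{X-X'} .
\]
Since $\mathcal E$ is a squared norm, the right side is at most
\[
\mathcal E(\alpha Z-\alpha'Z')\leq
2(\alpha-\alpha')^2\max\{\mathcal E(Z),\mathcal E(Z')\}
+2\min\{\alpha,\alpha'\}^2\,\mathcal E(Z-Z').
\]
By \eqref{eq:self} and Proposition~\ref{prop:interp}, some
$f\in\F(V\times V)$ interpolates all triples. The choice $\alpha=0$ shows that
$f^*=0$.

By uniqueness of the companion step, the orbit of $x^1$ begins with the points
$(y_j,\omega y_1)$, $j\leq s$. Hence $\Pi=V\times\{\omega y_1\}$. This set
contains $(\omega^2y_1,\omega y_1)$, where the gradient $(0,\omega g_1)$ is
orthogonal to $V\times\{0\}$. So $x^2=\omega Jx^1$, with $J$ the exchange of
the two factors. The triples are preserved by $J$ and by rescaling with
$\omega$, so the same argument gives $x^{k+1}=\omega Jx^k$ for all $k$.
\end{proof}

\begin{corollary}[Dimension two]\label{cor:plane}
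For $\kappa>576$ there are $f\in\F(\R^2)$ and a starting point such that, for
every $s$, each step of ME($s$) multiplies the gap by $(1-24/\sqrt\kappa)^2$.
\end{corollary}

\begin{proof}
Take $L=1/\mu=\sqrt\kappa$, $V=\R$, $y_j=g_j=(-1)^{j-1}$, $R=1$, and
$\omega=1-24/\sqrt\kappa$. Then $\mathcal E(X,G)\leq3/\sqrt\kappa$, and
distinct pairs satisfy
$2\,\mathcal E(X-X',G-G')\leq24/\sqrt\kappa=1-\omega\leq\ip G{X-X'}$.
\end{proof}

For slower rates we need long orbits whose gradients stay away from the origin
on average. An \emph{$m$-chain} of length $s$ consists of numbers $t_j\geq1$
and vectors $v_j$, $1\leq j\leq s$, such that, with $p_j=\sum_{l<j}t_lv_l$ and
some vector $a$,
\begin{align}\label{eq:chain}
\nm{v_j}\leq3,\qquad\ip{v_j}{p_i-p_j}\geq1\quad(i,j\leq s,\ i\neq j),\qquad
\ip a{v_j}=1,\qquad\nm a^2\leq m .
\end{align}

\begin{lemma}\label{lem:real}
Suppose that an $m$-chain of length $s$ satisfies
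$\sum_jt_j^2\leq\kappa/144^2$ and $m\leq\sqrt\kappa/432$. Then there are
$n\leq2s$, $f\in\F(\R^n)$, and a starting point such that each step of ME($s$)
multiplies the gap by $(1-13824\,m/\kappa)^2$.
\end{lemma}

\begin{proof}
Let $V=\operatorname{span}\{v_j\}$; after projection we may assume $a\in V$.
Normalize $L=288$ and set
\[
D=(8\mu)^{-1/2}=\frac{\sqrt\kappa}{48},\qquad
R=\frac1{24\mu m}=\frac{\kappa}{6912\,m},\qquad\omega=1-\frac2R .
\]
The hypotheses give $R\geq3D\geq9$. For $i\leq j<s$, \eqref{eq:chain} gives
$\nm{p_{j+1}-p_i}^2\leq\nm{p_j-p_i}^2+9t_j^2$. Hence all distances
$\nm{p_i-p_j}$ are at most $D$.

Put $y_j=Ra-p_j$. As $p_1=0$, we have
$\ip{v_j}{y_j}=R+\ip{v_j}{p_1-p_j}\in[R,2R]$. The vectors
$g_j=Rv_j/\ip{v_j}{y_j}$ thus satisfy
\[
\ip{g_j}{y_j}=R,\qquad\nm{g_j}\leq3,\qquad\ip{g_j}{y_1}\leq R,\qquad
\ip{g_j}{y_j-y_i}\geq\tfrac12\quad(i\neq j).
\]
We check \eqref{eq:self}. First,
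\[
\mathcal E(X,G)\leq\mu(3R^2m+2D^2)+\frac9L=\frac R8+\frac9{32}\leq\frac R4 .
\]
For distinct pairs of the same type, $\ip G{X-X'}\geq1/2$ and
$2\,\mathcal E(X-X',G-G')\leq2(\mu D^2+36/L)=1/2$. For pairs of different
types, $\ip G{X-X'}=R-\omega\ip{g_j}{y_1}\geq2$. Since
$y_j-\omega y_1=2a-p_j$, in this case
\[
2\,\mathcal E(X-X',G-G')\leq2\mu(16m+4D^2)+\frac{36}L
=\frac4{3R}+\frac98\leq2 .
\]
Lemma~\ref{lem:self} now applies.
\end{proof}

\subsection{Orbits from forests}

Define ordered trees $\mathcal T_{k,r}$ as follows. The tree
$\mathcal T_{0,r}$ is a single node. For $k\geq1$, the root of
$\mathcal T_{k,r}$ has a first subtree $\mathcal T_{k-1,r}$ and, if $r\geq1$,
a second subtree $\mathcal T_{k-1,r-1}$. Then $\mathcal T_{k,r}$ has
$\sum_{i\leq r}\binom ki$ leaves, all at depth $k$, and a path from the root
enters a second subtree at most $r$ times.

We list the nodes in post-order (first subtree, second subtree, root) and let
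the steps grow geometrically with the height. For complete binary trees, the
heights follow the pattern $0,0,1,0,0,1,2,\dots$ of the restart sequence of
Luby, Sinclair, and Zuckerman~\cite{Luby1993}.

\begin{lemma}\label{lem:forest}
Let $\delta\in(0,1]$ and $q=2(1+\delta)$. Let $N\geq1$ and $K,r\geq0$ be
integers with $N\sum_{i\leq r}\binom Ki\geq s$. There is an $m$-chain of
length $s$ with
\[
m=\frac{256(N+r+1)}{\delta^2},\qquad
\sum_{j\leq s}t_j^2\leq2s+4N\delta^2q^{2K}.
\]
If $K=0$, it also satisfies $\sum_{j\leq s}t_j^2\leq4s$.
\end{lemma}

\begin{proof}
Number the nodes of $N$ copies of $\mathcal T_{K,r}$ in post-order, one copy
after another. Give a node $j$ of height $k$ the step $t_j=1+\delta q^k$,
where leaves have height $0$. There are at most $N2^{K-k}$ such nodes, and
$t_j^2\leq2+2\delta^2q^{2k}$. This gives both bounds on $\sum_{j\leq s}t_j^2$.

Let $\pi(l)$ be the parent of $l$, with $\pi(l)=\infty$ for roots, and put
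\[
S_j=\{l:\ l<j\leq\pi(l)\},\qquad b=4/\delta,\qquad h=N+r+1 .
\]
We use five properties of the forest.
\begin{enumerate}
\item[(i)] The steps in the subtree of $l$ add up to at most $bt_l$. Indeed,
at height $k$ the sum is at most
$\sum_{i\leq k}2^{k-i}(1+\delta q^i)\leq2^{k+1}+(1+\delta)q^k\leq4q^k$.
\item[(ii)] $t_{j+1}\leq4t_j$, because $j+1$ is a leaf or the parent of $j$.
\item[(iii)] $|S_j|\leq h$. The set consists of at most $N-1$ earlier roots,
at most two children of $j$, and at most $r$ elder siblings of $j$ or of its
ancestors.
\item[(iv)] $\sum_{j:\,l\in S_j}t_j\leq hb\,t_l$. For a root $l$, the sum runs
over the later trees, and (i) applies. Otherwise it runs over $\pi(l)$ and at
most the subtree of one sibling, and is at most $(4+b)t_l\leq2bt_l$.
\item[(v)] Each node $i<j$ lies in the subtree of some $l\in S_j$ with
$l\geq i$. Take the last node smaller than $j$ on the path from $i$ to its
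root.
\end{enumerate}

Keep the first $s$ nodes. Let $e_0,\dots,e_s,e_1',\dots,e_{s+1}'$ be
orthonormal, put $\beta=1/(4hb)$ and $\gamma=\beta\sqrt h$, and define
\[
u_j=\gamma e_0+e_j-\beta\sum_{l\in S_j}e_l,\qquad
z_j=\sum_{i<j}t_iu_i,\qquad z_j[l]=\ip{z_j}{e_l}.
\]
For $l\geq1$, the coordinate $z_j[l]$ vanishes when $j\leq l$. For $j>l$ it is
nonincreasing in $j$ and, by (iv), at least $t_l/2$.

We claim that $\ip{u_j}{z_i-z_j}\geq0$ for all $i,j\leq s$. If $i>j$, then
\[
\ip{u_j}{z_i-z_j}=\gamma^2(t_j+\dots+t_{i-1})+z_i[j]
+\beta\sum_{l\in S_j}\bigl(z_j[l]-z_i[l]\bigr),
\]
and every term is nonnegative. If $i<j$, put $\tau=t_i+\dots+t_{j-1}$. Then
\[
\ip{u_j}{z_i-z_j}=-\gamma^2\tau+\beta\sum_{l\in S_j}\bigl(z_j[l]-z_i[l]\bigr).
\]
Each term of the sum with $l<i$ is at least $-\beta\tau$. Each term with
$l\geq i$ is at least $t_l/2$, and by (i) and (v) these terms add up to at
least $\tau/(2b)$. By (iii),
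\[
\ip{u_j}{z_i-z_j}\geq\Bigl(\frac\beta{2b}-\gamma^2-h\beta^2\Bigr)\tau=0 ,
\]
which proves the claim.

To obtain the margin in \eqref{eq:chain}, set $t_{s+1}=0$ and
\[
v_j=u_j+\frac{\sqrt{t_{j+1}}\,e_{j+1}'-\sqrt{t_j}\,e_j'}{t_j},
\qquad\text{so that}\qquad p_j=z_j+\sqrt{t_j}\,e_j'-\sqrt{t_1}\,e_1' .
\]
For $i\neq j$ the new coordinates add at least $1$ to $\ip{v_j}{p_i-p_j}$. By
(ii), (iii), and $t_j\geq1$, we have $\nm{v_j}^2\leq1+2\gamma^2+5\leq9$.
Finally, $a=e_0/\gamma$ satisfies $\ip a{v_j}=1$ and $\nm a^2=16hb^2=m$.
\end{proof}

\begin{lemma}\label{lem:param}
Let $s\geq2$ and $\kappa'>1$, and suppose that $M:=M(s,\kappa')\leq\kappa'$.
There is an $m$-chain of length $s$ with $m\leq10^6M$ and
$\sum_jt_j^2\leq66\kappa'$.
\end{lemma}

\begin{proof}
Let $\lambda$ attain the minimum in \eqref{eq:M}. Then
\[
s^{2+2\lambda}\leq M\kappa',\qquad s^{1+\lambda}\leq\kappa',\qquad
\log s\leq M\log(1+\lambda^2).
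\]
We apply Lemma~\ref{lem:forest}. Since $s\leq\kappa'$, the bound on
$\sum_jt_j^2$ holds if $K=0$ or $N\delta^2q^{2K}\leq16\kappa'$.

\emph{Case $\lambda\leq25$.} Take $\delta=\lambda/25$ and
$N=\lceil\delta^2M\rceil$, and let $r=K$ be the least nonnegative integer with
$N2^K\geq s$. Then
\[
N+r+1\leq\delta^2M+4\log_2s\leq\delta^2M+6\lambda^2M=3751\,\delta^2M ,
\]
so $m\leq10^6M$. If $K\geq1$, then $2^{K-1}<s/N$ and $q\leq2^{1+\lambda}$ give
$q^K\leq4q^{K-1}\leq4s^{1+\lambda}/N$. Hence
$N\delta^2q^{2K}\leq16s^{2+2\lambda}/M\leq16\kappa'$.

\emph{Case $\lambda>25$.} Take $\delta=N=1$,
$K=\lceil(1+\lambda)\log_{16}s\rceil$, and
$r=\lceil2\log s/\log\lambda\rceil$. Then $q^{2K}\leq16\kappa'$ and
$K\geq(\lambda\log s)/3$. Since $r\leq\max\{1,4\log s/\log\lambda\}$,
\[
\frac Kr\geq\min\Bigl\{\frac{\lambda\log2}3,\frac{\lambda\log\lambda}{12}\Bigr\}
\geq\sqrt\lambda,\qquad\text{and so}\qquad
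\binom Kr\geq\Bigl(\frac Kr\Bigr)^r\geq\lambda^{r/2}\geq s .
\]
From $1+\lambda^2\leq\lambda^3$ we get $r\leq1+6M$, so $m\leq256\cdot9M$.
\end{proof}

\subsection{Sharpness of the global rate}

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. If $s\geq2$ and
$C\,\Gamma(s,\kappa)<1$, then there are $n\leq2s$, $f\in\F(\R^n)$, and
$x^1\neq x^*$ such that ME($s$) satisfies
\[
f(x^{k+1})-f^*\geq\bigl(1-C\,\Gamma(s,\kappa)\bigr)\bigl(f(x^k)-f^*\bigr)
\qquad\text{for all }k\geq1 .
\]
\end{theorem}

\begin{proof}
We take $C=10^{17}$ and write $M=M(s,\kappa)$, $\Gamma=\Gamma(s,\kappa)$. If
$M>10^{-15}\sqrt\kappa$, then $48/\sqrt\kappa\leq C\Gamma<1$ and
Corollary~\ref{cor:plane} applies.

Otherwise $\Gamma=M/\kappa$. Put $\kappa'=\kappa/(2\cdot10^6)$. By
\eqref{eq:M}, $M(s,\kappa')\leq2\cdot10^6M\leq\kappa'$. Lemma~\ref{lem:param}
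provides an $m$-chain with
\[
m\leq2\cdot10^{12}M\leq\sqrt\kappa/432,\qquad
\sum_jt_j^2\leq66\kappa'\leq\kappa/144^2 .
\]
Lemma~\ref{lem:real} gives a function on which every ratio is at least
$1-27648\,m/\kappa\geq1-C\Gamma$.
\end{proof}

\begin{corollary}
For $\kappa$ above an absolute constant, $s\geq2$, and $0<\varepsilon\leq1/2$,
the worst-case number of iterations that ME($s$) needs to reduce the gap by
the factor $\varepsilon$ is
$\Theta\bigl(\Gamma(s,\kappa)^{-1}\log(1/\varepsilon)\bigr)$, with absolute
constants.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, noting that
$C\,\Gamma(s,\kappa)\leq1/2$ for $\kappa\geq4C^2$.
\end{proof}

\subsection{The limiting factor of one step}

Let $B_s(\kappa)$ be the supremum of $(f(x^+)-f^*)/(f(x)-f^*)$ for the
step~\eqref{eq:step}, over all dimensions, all $f\in\F$, and all $x\neq x^*$.
The factor $B(\kappa)$ of~\cite{BC2026} is $B_2(\kappa)$.

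\begin{theorem}[Exact limit]\label{thm:limit}
For all $s\geq2$ and $\kappa>1$,
\[
1-\frac1{\nu^2}\leq B_s(\kappa)\leq1-\frac1{\nu^2+\kappa^2/s^2}.
\]
Among the steps in which $v_1$ and $v_2$ are parallel, the largest ratio is
exactly $1-\nu^{-2}$, and it is attained in $\R^2$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:steps} gives $m\geq s^2/\kappa$ in \eqref{eq:m}, which proves
the upper bound. If $v_1$ and $v_2$ are parallel, they point in opposite
directions, because $\ip{v_2}{y_1-y_2}\leq0$. Then \eqref{eq:avg} with
$\bar v=0$ bounds the ratio by $1-\nu^{-2}$.

For attainment we use the normalization and notation of the proof of
Proposition~\ref{prop:avg}. Put $\epsilon=1-1/\chi$ and
$\gamma=\epsilon/\sqrt\nu$. Take the points $y_\pm=(\pm1,0)$, $x^+=0$, and
$x^*=(0,-\nu\gamma)$, with gradients $(\pm1,0)$, $(0,\gamma)$, and $0$. Give
$y_+$ and $y_-$ the same value, and choose the other values so that
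\[
\bar d=2\epsilon+\gamma^2,\qquad
\bar\Delta=\nu^2\bar d=2\chi\epsilon-\nu\epsilon^2 ;
\]
the last identity follows from \eqref{eq:nu}. Then \eqref{eq:a}--\eqref{eq:c}
hold with equality. For the remaining pairs $(y_\pm,y_\mp)$, $(x^+,y_\pm)$,
$(y_\pm,x^*)$, $(x^+,x^*)$, condition \eqref{eq:interp} reduces respectively to
\[
\chi\geq1,\qquad\nu\geq1/\chi,\qquad\nu\leq\chi,\qquad
(\chi-\nu)(\nu-1/\chi)\geq0 .
\]
All four hold, so some $f\in\F(\R^2)$ interpolates the data. The orbit of
$y_+$ alternates between $y_+$ and $y_-$. Thus $\Pi$ is the first coordinate
axis, $0$ minimizes $f$ on it, and the ratio is
$1-\bar d/\bar\Delta=1-\nu^{-2}$.
\end{proof}

For $\kappa=2,5,10$ the formula $1-\nu^{-2}$ gives $0.0960$, $0.3541$, and
$0.5366$. These are the entries of \cite[Table~1]{BC2026} for which the
computed worst case has parallel gradients.

\section{Concluding remarks}\label{sec:conclusion}

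On a quadratic the companion orbit generates a Krylov space, whatever the
lengths of its steps. On a general function these lengths govern the
guarantee, and they can be arranged so that polynomially many gradients are
worth only a logarithmic factor. One iteration uses $s$ gradients, so a
constant reduction of the gap costs of order $s/\Gamma(s,\kappa)$ gradients.
By Remark~\ref{rem:regimes} this is $\Omega(\kappa s/\log^3s)$ for
$s\leq\sqrt\kappa$ and $\Omega(\kappa^{5/4})$ for larger $s$. Within this
family, the single companion point of~\cite{ME2025,BC2026} is therefore
optimal up to a constant factor. If more points are used, the rule of
Remark~\ref{rem:better} has the better guarantee for large $s$ below
$\kappa^{3/4}$.

Our constants are far from optimal, so Theorems~\ref{thm:upper}
and~\ref{thm:lower} describe orders of growth and say little about moderate
$\kappa$. We have not determined $B_s(\kappa)$ exactly for finite $s$; in
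particular, the closed form of $B_2(\kappa)$ asked for in~\cite{BC2026} is
obtained here only for parallel gradients. Our slow orbits use a dimension
that grows with $s$, and we do not know the least dimension in which the rates
of Table~\ref{tab:regimes} occur.

\end{document}
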